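# How Many Times Must Features Be Primed? A Tight Answer for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares cannot exploit sparsity, but it often does so after the features are rescaled by data-dependent factors, a step known as *priming*. Warmuth and Amid (COLT 2023) asked whether such closed-form updates provably learn sparse linear targets and have good online regret. Their three rules were recently shown to fail, while iterated and general rules remained open. We determine the dependence on the dimension $d$ for every number of stages. For fixed $k\ge1$ and $s\ge2$, the optimal regret of $k$-stage priming on realizable $s$-sparse sequences of length $T$ is

$$\Theta\big(\min\{T,\ d^{1/\lceil k/s\rceil}\}\big).$$

The lower bound allows arbitrary featurewise priming functions. The upper bound is attained by an explicit update. With more stages, the same update has regret $O(s\log(ed/s))$ against averages of $s$ features, which is the benchmark that the original rules miss. We also prove sample complexity bounds with the same exponent and guarantees under noise. Finally, we show that the original least-squares priming rule has regret $\Theta(\min\{T,d\})$ even when the target is a single feature.

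## 1 Introduction

Multiplicative updates learn sparse linear targets with regret logarithmic in the number of features (Littlestone, 1988; Kivinen and Warmuth, 1997). Least squares and gradient descent keep their weights in the span of the examples, and may need a number of examples linear in the dimension (Warmuth and Vishwanathan, 2005). It is natural to ask how much must be added to least squares to close this gap.

Chen, Zhao and Zou (2024) found one candidate while studying trained transformers. Their *preprocess-then-optimize* algorithm multiplies each feature by its empirical correlation with the label, and then runs gradient descent. For Gaussian data with independent features, they bound its risk by writing the target in the rescaled coordinates. All use of the coordinate system is confined to one diagonal rescaling, and the optimizer is rotation invariant.

The same operation underlies an earlier open problem, which that work does not consider. Warmuth and Amid (2023) rescale the features by univariate regression coefficients, Pearson correlations or least-squares weights, and then refit least squares. They ask whether closed-form updates can learn sparse targets sample efficiently, and whether priming has good regret online. Xu, Fu, Zhang and Tao (2026) proved that all three rules have regret $\Omega(\min\{T,\sqrt d\})$, and so miss the benchmark $O(s\log(ed/s))$. They list iterated priming, regularized prime estimation, general randomized rules and the exact rate of least-squares priming as open. To our knowledge, no worst-case bound better than $O(\min\{T,d\})$ was known for primed least squares.

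We treat preprocess-then-optimize as one *stage* and ask what $k$ stages can achieve. Following the target through the rescaled coordinates gives the main observation: *whenever the optimizer performs badly, its own weights raise the scale of some relevant feature.* This can happen only a limited number of times. Our contributions are as follows.

- We give a $k$-stage rule with regret $O(ks\,d^{1/\lceil k/s\rceil})$ on every bounded realizable sequence. A parameter-free version has regret $O(s\log(ed/s))$ against averages of $s$ features.

- We prove that the exponent $1/\lceil k/s\rceil$ is optimal over a broad class of priming functions and optimizers. In particular, $s$ stages do not improve on the exponent of plain least squares, while $s+1$ stages halve it.

- We show that $k$ ridge regressions on the full sample satisfy an $\ell_1$ oracle inequality on every design. This yields a closed-form, sample-efficient learner. We also bound the regret for arbitrary noisy labels.

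- We improve the lower bound for the original least-squares priming rule on one-sparse targets from $\Omega(\min\{T,\sqrt d\})$ to the tight $\Omega(\min\{T,d\})$.

## 2 Additional Related Work

**Reweighting and rescaling.** Warmuth et al. (2024) analyze priming for noisy, overdetermined orthogonal designs. Iteratively reweighted least squares goes back at least to Gorodnitsky and Rao (1997) in sparse recovery. Its analyses use a null space property (Daubechies et al., 2010), or a number of solves polynomial in the problem size (Ene and Vladu, 2019). Reparameterized gradient descent imitates multiplicative updates by changing the scales after every example (Amid and Warmuth, 2020). Our counting argument is of the kind introduced by Clarkson (1995). It is also related to projection and rescaling (Chubanov, 2015) and to reweighting by electrical flows (Christiano et al., 2011).

**Lower bounds.** Hadamard instances are the standard obstruction to algorithms that stay in the span (Warmuth and Vishwanathan, 2005). Following each example by its negation is also used by Xu et al. (2026). Our construction adds a chain along which information moves one link per stage, as in first-order lower bounds (Nesterov, 2004) and pointer chasing (Nisan and Wigderson, 1993). Trade-offs of a similar shape are known for multi-pass linear programming (Assadi, Karpov and Zhang, 2019), in a different model.

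## 3 Preliminaries

**Online sparse linear regression.** In round $t\le T$, the learner chooses $w_t$ from the past examples. It receives $x_t\in[-1,1]^d$, predicts $\hat y_t=\langle w_t,x_t\rangle$, and observes $y_t\in[-1,1]$. It may clip $\hat y_t$ to $[-1,1]$. For $2\le s\le d$, let

$$\mathcal U_s=\{u:\|u\|_0\le s,\ \|u\|_1\le1\},\qquad \mathrm{Reg}_T=\sum_{t}(\hat y_t-y_t)^2-\min_{u\in\mathcal U_s}\sum_t(\langle u,x_t\rangle-y_t)^2.$$

A sequence is *realized* by $u$ if $y_t=\langle u,x_t\rangle$ for all $t$. An *average of $s$ features* is a vector $s^{-1}\mathbf 1_S$ with $|S|=s$.

**Priming rules.** On a data set $(X,y)$, a *$k$-stage priming rule* produces factors $p^\ell\in\mathbb R^d$ and weights $v^\ell\in\mathbb R^d$ for $\ell=1,\dots,k$. It outputs a linear combination of the vectors $w^\ell=p^\ell\odot v^\ell$. We impose two conditions.

- **(P) Preprocessing is featurewise.** The *profile* of feature $j$ before stage $\ell$ consists of $(p^i_j,v^i_j)_{i<\ell}$ and the multiset, over all examples $t$, of the tuples
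$$\big(x_{tj},\,y_t,\,\langle w^1,x_t\rangle,\dots,\langle w^{\ell-1},x_t\rangle\big).$$
Features with equal profiles receive equal factors $p^\ell_j$.

- **(O) Optimization stays in the linked span.** Join two examples if their primed inputs $p^\ell\odot x_t$ are not orthogonal. An example is *linked* if its connected component contains a nonzero label. Then $v^\ell$ lies in the span of the linked primed inputs.

All other choices may depend on the whole ordered data set and on random bits. A rule is *sign-blind* if (P) still holds when each tuple is identified with its negative.

Condition (P) allows any function of correlations with labels or residuals, column moments and earlier weights. Condition (O) holds for least squares and ridge regression: the Gram matrix is block diagonal between linked and unlinked examples, and the latter have label zero. By induction on the steps, it also holds for gradient descent and SGD started at zero. These optimizers may use any subset of the examples and any stopping rule.

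Thus the algorithm of Chen, Zhao and Zou is a one-stage rule. So are univariate and Pearson priming, with a common default value for undefined correlations. Least-squares priming is a two-stage rule whose first factors all equal one.

**Primed fits.** For a strictly positive probability vector $\pi$ and $\lambda\ge0$, put $\tilde X=X\,\mathrm{diag}(\sqrt\pi)$. The *$(\pi,\lambda)$-fit* and its *value* are

$$v=\tilde X^\top(\tilde X\tilde X^\top+\lambda I)^\dagger y,\qquad w=\sqrt\pi\odot v,\qquad V=\|v\|_2^2+\lambda^{-1}\|Xw-y\|_2^2.$$

We use $\lambda=0$ only on realizable data, and then $V=\|v\|_2^2$. The fit of an empty data set is zero.

**Notations.** The product $\odot$, and square roots and quotients of vectors, are entrywise. We write $[k]=\{1,\dots,k\}$, and $\lesssim$ hides absolute constants.

## 4 Insights from a Single Round of Priming

We begin with the main rule of Warmuth and Amid:

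$$p=X^\dagger y,\qquad w=\mathrm{diag}(p)\,\big(X\,\mathrm{diag}(p)\big)^\dagger y. \tag{1}$$

For one-sparse targets, Xu et al. (2026) place its clipped regret between $\Omega(\min\{T,\sqrt d\})$ and $4\min\{T,d\}$. The upper end is the correct order.

**Theorem 4.1.** *For all $T$ and $d$, there is a sequence with $y_t=x_{t1}$ on which rule (1) has total loss $\gtrsim\min\{T,d\}$, with or without clipping.*

The proof is in Appendix A. It uses the fact that a zero factor deletes a feature from the refit. By switching pairs of irrelevant features on at chosen times, the adversary imposes a constraint on the refit, collects a loss, and then relaxes the constraint. This suggests that **a priming rule should retain part of its earlier scales, and change them only when the current fit is poor**.

## 5 A Mechanism for Repeated Priming

### 5.1 Preprocessing with the Previous Fit

The preprocessing step mixes the current squared scales with the squared weights of the current fit.

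> **Algorithm 1: Preprocessing**
>
> **Input:** probability vector $\pi$, weights $v$, rate $\gamma$ (by default $\gamma=1/s$).
>
> **Output:** $\pi^+_j=(1-\gamma)\pi_j+\gamma\,v_j^2/\|v\|_2^2$, or $\pi^+=\pi$ if $v=0$.

For uniform $\pi$ and $\gamma=1$, this gives the factors in (1), up to signs and a common multiple.

In the rescaled coordinates a target $u$ becomes $\bar u=u/\sqrt\pi$. We define the *progress* of $v$ towards it by

$$G(u;\pi,v)=\|\bar u\|_2^2-\|\bar u-v\|_2^2=2\langle\bar u,v\rangle-\|v\|_2^2.$$

For $u\in\mathcal U_s\setminus\{0\}$, put

$$\rho_k(u)=\min\Big\{e\,s\,d^{1/\lceil k/s\rceil},\ 16\big(d\,\|u\|_\infty/\|u\|_1\big)^{2s/k}\Big\}.$$

Also put $\rho_k=\rho_k(0)=\min\{e\,s\,d^{1/\lceil k/s\rceil},\,16\,d^{2s/k}\}$. Then $5\le\rho_k(u)\le\rho_k$.

**Proposition 5.1 (Large progress cannot persist).** *Let $\pi^1$ be uniform and let $v^1,\dots,v^k$ be arbitrary. Obtain $\pi^{\ell+1}$ from $(\pi^\ell,v^\ell)$ by Algorithm 1 with $\gamma=1/s$. Then for every $u\in\mathcal U_s$,*

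$$\min_{\ell\in[k]}G(u;\pi^\ell,v^\ell)\le\rho_k(u).$$

### 5.2 Optimizing over the Preprocessed Examples

The progress controls both the batch and the online performance of a primed fit.

**Proposition 5.2 (Small progress implies small loss).** *The $(\pi,\lambda)$-fit satisfies the following.*

1. *$\|w\|_1\le\|v\|_2$.*
2. *If $\lambda>0$, then $V\le\lambda^{-1}\|Xu-y\|_2^2+G(u;\pi,v)$ for every $u$. If $\lambda=0$ and $y=Xu$, then $V=G(u;\pi,v)$.*
3. *If each example is predicted by the $(\pi,\lambda)$-fit of the preceding ones, the total squared error is at most $(1+\lambda)V$.*

Part 3 is a standard property of ridge regression (see Zhdanov and Kalnishkan, 2013). Both propositions are proved in Appendix B. They lead to two algorithms, each starting from uniform $\pi$.

> **Algorithm 2: Batch priming** (parameters $k,\lambda$)
>
> 1. Repeat $k$ times: compute the $(\pi,\lambda)$-fit of all examples, and update $\pi$ by Algorithm 1.
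> 2. Return the vector $w$ of the fit with the smallest value.

> **Algorithm 3: Online priming** (threshold $\tau$). In each round:
>
> 1. Compute the $(\pi,0)$-fit of all past examples.
> 2. While $\|v\|_2^2>\tau$, update $\pi$ by Algorithm 1 and refit.
> 3. Predict with $w$, and keep $\pi$ for the next round.

Algorithm 2 is a sign-blind $k$-stage rule that does not depend on the order of the examples. Algorithm 3 always predicts with the second formula in (1), with $p=\sqrt\pi$. Each of its stages is least squares on a prefix, stopped when the squared norm exceeds $\tau$. It is a $k$-stage rule as long as it updates $\pi$ fewer than $k$ times.

## 6 Regret and Excess Risk of Repeated Priming

The upper bounds in this section are proved in Appendices C and E, and the lower bound in Appendix D.

**Theorem 6.1.** *Suppose the sequence is realized by $u\in\mathcal U_s$ and $\tau\ge\rho_k(u)$. Then Algorithm 3 updates $\pi$ at most $k-1$ times, and $\mathrm{Reg}_T\le4k\tau$. In particular, $\tau=\rho_k$ gives*

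$$\mathrm{Reg}_T\le4e\,ks\,d^{1/\lceil k/s\rceil}.$$

Taking $k=\lceil2s\ln d\rceil$ and $\tau=16e$ gives regret $O(s\log d)$ for all targets in $\mathcal U_s$. For the targets in the original benchmark, the sparsity need not be known.

**Corollary 6.2.** *There is a parameter-free priming rule with the following property. For every $s^*\in[d]$ and every sequence realized by an average of $s^*$ features, its total loss and its number of stages are $O(s^*\log(ed/s^*))$.*

This is the guarantee that Xu et al. (2026) refute for the three original rules. We next show that no other priming function or optimizer in our class improves the exponent in Theorem 6.1.

**Theorem 6.3.** *Let $M=(d/s)^{1/\lceil k/s\rceil}$. The following hold with or without clipping.*

1. *For every $k$-stage priming rule, there is a fixed sequence, realized by an average of $s$ features, on which*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\min\{T,M\}}{4s^2(k+1)^2}.$$
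2. *For every sign-blind $k$-stage rule and $1\le n\le M/8$, there is a distribution, realized by an average of $s$ features, on which the expected risk after $n$ i.i.d. examples is at least $1/(2s^2(k+1)^2)$.*

Predicting zero has regret at most $T$. Theorems 6.1 and 6.3 therefore give the rate stated in the abstract. For fixed $s$ and large $T$, they read as follows.

| Number of stages | Optimal regret |
|---|---|
| $1\le k\le s$ | $\Theta(d)$ |
| $s<k\le2s$ | $\Theta(d^{1/2})$ |
| $2s<k\le3s$ | $\Theta(d^{1/3})$ |
| $k=\lceil2s\ln d\rceil$ | $O(\log d)$ |

They also show that, for fixed $s$, $\Theta(\log d/\log\log d)$ stages are necessary and sufficient for polylogarithmic regret. Every two-stage rule, whatever its priming function or regularization, has regret $\Omega(\min\{T,d\})$ on averages of two features.

We now turn to sample efficiency, where all $k$ fits can use the whole sample.

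**Theorem 6.4.** *Let $w$ be the output of Algorithm 2 on $X\in[-1,1]^{n\times d}$ and $y\in\mathbb R^n$.*

1. *If $\lambda>0$, then for every $u\in\mathcal U_s$,*
$$\|Xw-y\|_2^2+\lambda\|w\|_1^2\le\|Xu-y\|_2^2+\lambda\rho_k.$$
2. *Suppose $\lambda=0$ and the $n\ge2$ examples are i.i.d. from a distribution realized by $u\in\mathcal U_s$. With probability at least $1-\delta$,*
$$\mathbb E_{(x,y)}(\langle w,x\rangle-y)^2\lesssim\rho_k\,\frac{\log^3n\,\log d+\log(1/\delta)}{n}.$$
3. *Suppose $X$ is fixed and $y=Xu+\xi$, with $u\in\mathcal U_s$ and $\xi\sim\mathsf N(0,\sigma^2I)$. For $\lambda=\sigma\sqrt{2n\ln(2d/\delta)/\rho_k}$, with probability at least $1-\delta$,*
$$\tfrac1n\|X(w-u)\|_2^2\le4\sigma\sqrt{2\rho_k\ln(2d/\delta)/n}.$$

For fixed $k$, $s$ and small constant error, part 2 matches Theorem 6.3 up to logarithmic factors. For $k=\lceil2s\ln d\rceil$ we have $\rho_k\le16e$. The sample size is then nearly logarithmic in $d$, and part 3 is the usual Lasso rate for an arbitrary design.

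Finally, we allow arbitrary labels in the online game.

**Theorem 6.5.** *For arbitrary sequences of known length $T$, with clipped predictions:*

1. *For every $k$, a randomized $k$-stage rule has $\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt{kT(\rho_k+\log T)}$.*
2. *With $D=s\ln(4d)$, a deterministic rule using one ridge fit per round and $\lceil(TD)^{1/3}\rceil$ stages has $\mathrm{Reg}_T\le20(TD)^{2/3}$.*

By part 1 and Theorem 6.3, for fixed $k$ and $s$, the horizon needed for small average regret remains $\Theta(d^{1/\lceil k/s\rceil})$ under adversarial noise.

## 7 Conclusions and Limitations

Repeated priming learns sparse linear targets on every bounded design. The number of stages determines the power of the dimension in the regret, and this power improves once every $s$ stages.

Several questions remain. Our upper and lower bounds differ by a polynomial in $k$ and $s$. Exponentiated gradient has realizable regret $O(\log d)$ on $\mathcal U_s$, a factor $s$ below our bound. Algorithm 3 computes its factors from prefixes, and we do not know whether rerunning Algorithm 2 in every round has the same adversarial regret. The first rule in Theorem 6.5 takes time exponential in $k$. Finally, Theorem 6.3 concerns rules satisfying (P) and (O). It does not cover, for example, formulas that break ties between features by index or at random, or that apply entrywise functions to $X^\top X$.

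## Appendix A: Proof of Theorem 4.1

If $d<63$ or $T<3$, the first example $(e_1,1)$ already costs one. Otherwise, let $m\ge16$ be the largest power of two with $4m-1\le d$.

**The sequence.** Use the target coordinate $1$, two blocks $A,B$ of size $m$, and pairs of coordinates $(c_i,c_i')$ for $i\in[m-1]$. Any other feature is always zero. Let $H_1,\dots,H_{m-1}$ be the nonconstant rows of a Sylvester–Hadamard matrix, placed on $A$. Put

$$g=\mathbf 1_A+2\cdot\mathbf 1_B,\qquad f=2\cdot\mathbf 1_A-\mathbf 1_B.$$

The vectors $g,f,H_1,\dots,H_{m-1}$ are orthogonal, and $\|g\|_2^2=\|f\|_2^2=5m$.

The first example is $\frac12(e_1+g)$ with label $\frac12$. Then, for $i=1,\dots,m-1$, present the following three inputs in order, each with label zero:

$$e_{c_i}+e_{c_i'}+\tfrac1m(H_i-f),\qquad H_i,\qquad e_{c_i}-e_{c_i'}-\tfrac1m g.$$

Truncate, or pad with zero examples, to length $T$. All entries lie in $[-1,1]$, and every label equals the first feature.

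Consider the round with input $H_{N+1}$. For a vector $w$, write $\alpha=\langle g,w\rangle$, $\beta=\langle f,w\rangle$ and $\zeta=\langle H_{N+1},w\rangle$. It interpolates the past exactly when

$$w_1=1-\alpha,\qquad w_{c_{N+1}}+w_{c'_{N+1}}=(\beta-\zeta)/m,$$

$$\langle H_i,w\rangle=0,\qquad w_{c_i}+w_{c_i'}=\beta/m,\qquad w_{c_i}-w_{c_i'}=\alpha/m\qquad(i\le N).$$

**The first fit.** Let $\nu=\frac1{5m}+\frac N{2m^2}\le\frac1m$. Given $(\alpha,\beta,\zeta)$, the least squared norm of an interpolant is

$$(1-\alpha)^2+\nu(\alpha^2+\beta^2)+\frac{\zeta^2}m+\frac{(\beta-\zeta)^2}{2m^2}.$$

This is minimized at $\beta=\zeta=0$ and $\alpha=1/(1+\nu)$. Hence

$$(1+\nu)\,p=\nu e_1+\frac g{5m}+\frac1{2m}\sum_{i\le N}(e_{c_i}-e_{c_i'}).$$

**The refit.** Since $p$ itself interpolates, the refit minimizes $\sum_{j:p_j\ne0}w_j^2/p_j^2$ over interpolants supported on the support of $p$. The pair $(c_{N+1},c'_{N+1})$ lies outside this support, which forces $\zeta=\beta$.

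The sums of $w$ over $A$ and $B$ are $a=(\alpha+2\beta)/5$ and $b=(2\alpha-\beta)/5$. Given $(\alpha,\beta)$, the least objective, divided by $(1+\nu)^2$, is

$$\begin{aligned}Q(\alpha,\beta)&=\frac{(1-\alpha)^2}{\nu^2}+25m\Big(a^2+\beta^2+\frac{b^2}4\Big)+2N(\alpha^2+\beta^2)\\&=\frac{(1-\alpha)^2}{\nu^2}+2(m+N)\alpha^2+3m\alpha\beta+\Big(\frac{117}4m+2N\Big)\beta^2.\end{aligned}$$

At the minimizer, $(1-\alpha)^2\le\nu^2Q(1,0)\le4/m\le1/4$, so $\alpha\ge1/2$. Setting $\partial Q/\partial\beta=0$ gives

$$|\beta|=\frac{3m\alpha}{58.5\,m+4N}\ge\frac1{42}.$$

The prediction is $\zeta=\beta$ and the label is zero. So the round costs at least $42^{-2}$, also after clipping. There are $\min\{m-1,\lfloor T/3\rfloor\}$ such rounds, and $m>d/8$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Proposition 5.1

If $u=0$ or some $v^\ell=0$, the corresponding progress is at most zero. Assume otherwise. Let $U=\|u\|_1\le1$, and let $S$ be a set of exactly $s$ coordinates containing the support of $u$. Put

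$$z^\ell_j=\frac{(v^\ell_j)^2}{\pi^\ell_j\|v^\ell\|_2^2},\qquad\text{so that}\qquad\frac{\pi_j^{\ell+1}}{\pi_j^\ell}=1-\gamma+\gamma z_j^\ell\ge(1-\gamma)(1+\gamma z_j^\ell). \tag{2}$$

Write $G_\ell=G(u;\pi^\ell,v^\ell)$. The inequality $2a-b\le a^2/b$ for $b>0$, followed by Cauchy–Schwarz, gives

$$G_\ell\le\Big(\sum_j|u_j|\sqrt{z_j^\ell}\Big)^2\le\sum_{j\in S}\frac{|u_j|}U\,z^\ell_j\le\max_{j\in S}z_j^\ell. \tag{3}$$

**The first bound.** Let $h=\lceil k/s\rceil$, and suppose $G_\ell>es\,d^{1/h}$ for all $\ell$. By (2) and (3), each stage multiplies some $\pi_j$ with $j\in S$ by more than $e\,d^{1/h}$. By the pigeonhole principle, one coordinate $j$ is multiplied in this way in at least $h$ stages. Fix $h$ of them. In each of the other $k-h\le(s-1)h$ stages, its multiplier is at least $1-1/s$. Since $(1-1/s)^{s-1}\ge1/e$,

$$\pi_j^{k+1}>d^{-1}\,(e\,d^{1/h})^h\,e^{-h}=1.$$

This is impossible for a probability vector.

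**The second bound.** Let $\kappa=\|u\|_\infty/U\ge1/s$. For $j\in S$ put $c_j=1+s|u_j|/U$, so that $c_j\ge1$ and $\sum_{j\in S}c_j=2s$. Define

$$\Phi_\ell=\prod_{j\in S}(d\pi_j^\ell)^{c_j},\qquad\Phi_1=1.$$

By (2), Bernoulli's inequality, $(1-1/s)^s\ge1/4$ and (3),

$$\frac{\Phi_{\ell+1}}{\Phi_\ell}\ge\Big(1-\frac1s\Big)^{2s}\Big(1+\sum_{j\in S}\frac{c_jz_j^\ell}s\Big)\ge\frac{G_\ell}{16}.$$

For any probability vector $\pi$, the AM–GM inequality gives

$$\prod_{j\in S}d\pi_j\le(d/s)^s\le(\kappa d)^s,\qquad\prod_{j\in S}(d\pi_j)^{|u_j|/U}\le d\sum_{j\in S}\frac{|u_j|}U\pi_j\le\kappa d.$$

Thus $\Phi_{k+1}\le(\kappa d)^{2s}$, and some $G_\ell$ is at most $16(\kappa d)^{2s/k}$. ∎

### B.2 Proof of Proposition 5.2

Part 1 follows from Cauchy–Schwarz and $\sum_j\pi_j=1$.

For $\lambda>0$, the vector $v$ minimizes $F(v')=\|v'\|_2^2+\lambda^{-1}\|\tilde Xv'-y\|_2^2$. This quadratic has Hessian at least $2I$, so

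$$F(v')\ge V+\|v'-v\|_2^2. \tag{4}$$

For $\lambda=0$, Pythagoras' theorem gives (4) with equality for every interpolant $v'$, with $F(v')=\|v'\|_2^2$. Taking $v'=\bar u$ and using $\tilde X\bar u=Xu$ proves part 2.

For part 3, let $v_t$ and $V_t$ belong to the fit of the first $t$ examples. Let $\tilde x_t=\sqrt\pi\odot x_t$, so that $\|\tilde x_t\|_2\le1$. The error in round $t$ is $a_t+b_t$, where

$$a_t=\langle v_t-v_{t-1},\tilde x_t\rangle,\qquad b_t=y_t-\langle v_t,\tilde x_t\rangle.$$

Apply (4) to the first $t-1$ examples with $v'=v_t$. This gives

$$V_t-V_{t-1}\ge a_t^2+\lambda^{-1}b_t^2\ge\frac{(a_t+b_t)^2}{1+\lambda}.$$

For $\lambda=0$ we have $b_t=0$, and the term $\lambda^{-1}b_t^2$ is omitted. Summing over $t$ completes the proof. ∎

## Appendix C: Proofs of Theorem 6.1 and Corollary 6.2

**Proof of Theorem 6.1.** By Proposition 5.2(2), each update uses a fit with $G(u;\pi,v)=\|v\|_2^2>\tau\ge\rho_k(u)$. Proposition 5.1 excludes $k$ such updates. The rounds therefore split into at most $k$ intervals, on each of which predictions use a fixed $\pi$.

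Let $[a,b]$ be such an interval. The fit used in round $b$ has value at most $\tau$. Proposition 5.2(3), applied to the first $b-1$ examples, bounds the loss in rounds $a,\dots,b-1$ by $\tau$. By Proposition 5.2(1), $|\hat y_b|\le\sqrt\tau$. So round $b$ costs at most $(1+\sqrt\tau)^2\le3\tau$, and the interval costs at most $4\tau$. ∎

**Proof of Corollary 6.2.** Run Algorithm 3 with $\tau=16e$ and successive guesses $s=\min\{2^i,d\}$ for $i=1,2,\dots$. Let $k_s=\lceil2s\ln(2d/s)\rceil$. When the current guess requests its $k_s$-th update, move instead to the next guess, reset $\pi$ to uniform, and refit.

Let $s'$ be the first guess with $s'\ge s^*$. Then $s'\le2s^*$, so the target satisfies $\|u\|_\infty/\|u\|_1=1/s^*\le2/s'$. For this guess, $\rho_{k_{s'}}(u)\le16e$. By Propositions 5.1 and 5.2(2), it is never abandoned.

The number of stages is thus at most the sum of $k_s$ over guesses $s\le s'$. As the guesses grow geometrically, this sum is $O(s^*\log(ed/s^*))$. Each stage costs at most $4\tau$, as above. ∎

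## Appendix D: Proof of Theorem 6.3

If $M<2$, part 2 is vacuous. Part 1 then follows from the first example $(\mathbf 1,1)$, since (O) forces the output on empty data to be zero.

Assume $M\ge2$. Let $m=2^b$ be the largest power of two not exceeding $M$. For $r,\omega\in\mathbb F_2^b$, write $\chi_r(\omega)=(-1)^{\langle r,\omega\rangle}$.

### D.1 The construction

We build a chain of $k$ links and store it in $s$ groups of features. For $g\in\{0,\dots,s-1\}$, let $I_g=\{i\in[k]:i\equiv g\pmod s\}$. Group $g$ has one feature $(g,\omega)$ for each tuple $\omega=(\omega_i)_{i\in I_g}$ with $\omega_i\in\mathbb F_2^b$. If $I_g$ is empty, it has a single feature.

Since $|I_g|\le\lceil k/s\rceil$, there are at most $s\,m^{\lceil k/s\rceil}\le d$ features. Any remaining features are always zero, and we ignore them.

For $r\ne0$, let $a_{0,r}$ be the indicator of group $0$. For $i\in[k]$, let

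$$a_{i,r}(g,\omega)=\begin{cases}\chi_r(\omega_i)&i\in I_g,\\0&\text{otherwise.}\end{cases}$$

The example of *type* $i$ and *frequency* $r$ is

$$(x_{0,r},y_0)=(a_{0,r},\,1/s),\qquad(x_{i,r},y_i)=(a_{i,r}-a_{i-1,r},\,0)\quad(i\in[k]).$$

As $s\ge2$, the vectors $a_{i,r}$ and $a_{i-1,r}$ are supported on different groups. Hence all entries lie in $\{0,\pm1\}$, and $|x_{i,r}(g,\omega)|$ does not depend on $\omega$.

Let $u$ be the average of the $s$ features $(g,0)$. Then $\langle u,a_{i,r}\rangle=1/s$ for all $i$ and $r$, so $u$ realizes every example.

Call a data set *admissible* if it consists of such examples and their negations, and no frequency occurs with two different types.

**Lemma D.1.** *Run a $k$-stage rule on an admissible data set. Suppose that the rule is sign-blind, or that the data set is invariant under negation as a multiset. Then its output $w$ satisfies $\langle w,a_{k,r}\rangle=0$ for every frequency $r\ne0$ absent from the data.*

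### D.2 Final bound

For an absent frequency $r$, the errors telescope:

$$\sum_{i=0}^k\big(y_i-\langle w,x_{i,r}\rangle\big)=\frac1s-\langle w,a_{k,r}\rangle=\frac1s.$$

By Cauchy–Schwarz, the squared error averaged over the $k+1$ types is at least

$$\varepsilon=\frac1{s^2(k+1)^2}.$$

If clipping changes one of these predictions, its clipped error is at least $1-1/s\ge1/s$. The average is then still at least $\varepsilon$.

Assign each of the $m-1$ frequencies an independent uniform type.

For part 1, go through the frequencies in a fixed order, presenting each example and then its negation. Truncate, or pad with zero examples, to length $T$. When a frequency first appears, the past satisfies the conditions of Lemma D.1, and the new type is independent of the learner's weight vector. The round therefore has expected loss at least $\varepsilon$. The number of such rounds is

$$\min\{\lceil T/2\rceil,\ m-1\}\ge\tfrac14\min\{T,M\}.$$

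Some fixed assignment of types attains at least the average loss, which proves part 1.

For part 2, use the uniform distribution on the $m-1$ examples. Here $M\ge8$, so $n\le M/8\le(m-1)/2$. At least half of the frequencies are absent from the sample. Given the sample and the rule's random bits, their types are still uniform. The expected risk is thus at least $\varepsilon/2$, and again some fixed assignment attains this. ∎

### D.3 Proof of Lemma D.1

Let $\mathcal F_\ell$ be the space of vectors whose entry at $(g,\omega)$ depends only on $g$ and on those $\omega_i$ with $i\le\ell$. It is closed under entrywise products and contains all inputs of type at most $\ell$.

**Orthogonality.** Let $p\in\mathcal F_{\ell-1}$, $1\le\ell\le i\le k$ and $0\le i'\le k$. For distinct nonzero frequencies $r,r'$,

$$\langle p\odot a_{i,r},\ p\odot a_{i',r'}\rangle=0. \tag{5}$$

This is clear if the two vectors are supported on different groups. Otherwise, sum first over $\omega_i$, on which $p$ does not depend. The inner sum is a multiple of $\sum_{\omega_i}\chi_r(\omega_i)$ if $i'\ne i$, and of $\sum_{\omega_i}\chi_{r+r'}(\omega_i)$ if $i'=i$. Both sums vanish.

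**Induction.** We prove the following for $\ell=1,\dots,k$.

- (a) $p^\ell\in\mathcal F_{\ell-1}$.
- (b) $v^\ell$ is a combination of the vectors $p^\ell\odot x_t$ over examples of type at most $\ell$. In particular, $v^\ell\in\mathcal F_\ell$.
- (c) $\langle w^\ell,x_t\rangle=0$ for every example in the data of type greater than $\ell$.

Assume these statements for all earlier stages, and consider the profiles before stage $\ell$. The earlier factors and weights lie in $\mathcal F_{\ell-1}$, and so do all inputs of type at most $\ell-1$.

An example of type at least $\ell$ has label zero. By (c), it contributes the tuple $(x_{tj},0,\dots,0)$ to the profile of feature $j$. Up to sign, this tuple depends only on the group of $j$. The sign is irrelevant if the rule is sign-blind, or if the example is paired with its negation.

Hence two features in the same group that agree on all $\omega_i$ with $i<\ell$ have equal profiles. Condition (P) gives (a).

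An input of type greater than $\ell$ is a combination of vectors $a_{i,r}$ with $i\ge\ell$. By admissibility, its frequency differs from that of every example of type at most $\ell$. By (5), these two sets of examples are orthogonal after priming by $p^\ell$. The first set has only zero labels, so none of its examples is linked. Condition (O) gives (b), and the same orthogonality gives (c).

Finally, let $r$ be absent from the data. By (b) and (5) with $i=k$,

$$\langle w^\ell,a_{k,r}\rangle=\langle v^\ell,\,p^\ell\odot a_{k,r}\rangle=0\qquad\text{for all }\ell\in[k].$$

The output is a linear combination of the $w^\ell$, so the lemma follows. ∎

## Appendix E: Proofs of Theorems 6.4 and 6.5

### E.1 Proof of Theorem 6.4

**Part 1.** By Propositions 5.1 and 5.2(2), the smallest value is at most $\lambda^{-1}\|Xu-y\|_2^2+\rho_k$. Multiply by $\lambda$ and apply Proposition 5.2(1).

**Part 2.** The same argument with $\lambda=0$ gives $Xw=y$ and $\|w\|_1\le\sqrt{\rho_k}$.

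We use Theorem 1 of Srebro, Sridharan and Tewari (2010). Consider a nonnegative $H$-smooth loss, bounded by $b$ on a class with worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$, every member of the class with zero empirical loss has risk

$$\lesssim H\,\mathfrak R_n^2\log^3n+\frac{b\log(1/\delta)}n.$$

For the square loss on the $\ell_1$ ball of radius $\sqrt{\rho_k}$, we have $H=2$ and $b\le3\rho_k$. Massart's finite class lemma gives $\mathfrak R_n^2\le2\rho_k\ln(2d)/n$. Substituting proves the claim.

**Part 3.** Put $\Lambda=\sigma\sqrt{2n\ln(2d/\delta)}$, so that $\lambda=\Lambda/\sqrt{\rho_k}$. By a Gaussian union bound, $\|X^\top\xi\|_\infty\le\Lambda$ with probability at least $1-\delta$. On this event, expanding part 1 gives

$$\|X(w-u)\|_2^2\le2\Lambda(\|w\|_1+1)-\lambda\|w\|_1^2+\lambda\rho_k\le\frac{\Lambda^2}\lambda+2\Lambda+\lambda\rho_k\le4\Lambda\sqrt{\rho_k}.$$

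Dividing by $n$ completes the proof. ∎

### E.2 Proof of Theorem 6.5

A *schedule* partitions $[T]$ into at most $k$ consecutive blocks. It defines the following $k$-stage rule, starting from uniform $\pi$. Within a block, predict with the $(\pi,\lambda)$-fit of the earlier examples of that block. At the end of the block, apply Algorithm 1 to the fit of the whole block.

Fix $u\in\mathcal U_s$, and let $L_J$ be its loss on a set of rounds $J$. Note that $L_{[T]}\le4T$. Suppose $J$ is an initial segment of a block, and $G_J$ is the progress of its fit. Clipping does not increase the loss, so Proposition 5.2(2)–(3) gives

$$\sum_{t\in J}(\hat y_t-y_t)^2-L_J\le\lambda^{-1}L_J+(1+\lambda)G_J. \tag{6}$$

**Part 1.** We may assume $k\rho_k\le T$, since regret is at most $4T$. Take $\gamma=1/s$ and $\lambda=\sqrt{T/(k\rho_k)}$.

Consider the schedule that ends a block as soon as the progress of its fit exceeds $\rho_k$. By Proposition 5.1, it has at most $k$ blocks. Apply (6) to each block without its last round, and bound the loss of that round by $4$. The regret of this schedule against $u$ is at most

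$$4T/\lambda+k(1+\lambda)\rho_k+4k\lesssim\sqrt{kT\rho_k}.$$

There are at most $T^{k-1}$ schedules. In each round, draw one by exponential weights and use its weight vector. This is a randomized $k$-stage rule. For $N$ experts with losses in $[0,1]$, exponential weights has expected regret at most $\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Our losses lie in $[0,4]$, so this adds at most $\sqrt{8kT\ln T}$.

**Part 2.** If $T\le D^2$, the bound $4T$ suffices. Otherwise, take

$$k=\lceil(TD)^{1/3}\rceil\ge2,\qquad\gamma=1/k,\qquad\lambda=(T/D^2)^{1/3}\ge1,$$

and use blocks of length $B=\lceil T/k\rceil$, the last possibly shorter.

Let $S$ be a set of $s$ coordinates containing the support of $u$. Define $z^\ell_j$ from the fit of block $\ell$ as in (2), with $z_j^\ell=0$ if the fit is zero. Put $z_\ell=\max_{j\in S}z^\ell_j$.

Multiplying the inequalities in (2) and using $(1-1/k)^k\ge1/4$ gives $\sum_\ell\ln(1+z_j^\ell/k)\le\ln(4d)$ for every $j$. Since $\min\{1,a\}\le2\ln(1+a)$ for $a\ge0$, summing over $j\in S$ yields

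$$\sum_\ell\min\{1,z_\ell/k\}\le2D.$$

By (3) and (6), the regret in block $J_\ell$ is at most $\lambda^{-1}L_{J_\ell}+\min\{4B,(1+\lambda)z_\ell\}$. With $B_0=T^{2/3}D^{-1/3}\ge1$, we have $B\le2B_0$ and $(1+\lambda)k\le4B_0$. The minimum is therefore at most $8B_0\min\{1,z_\ell/k\}$. Summing over the blocks,

$$\mathrm{Reg}_T\le4T/\lambda+16B_0D=20(TD)^{2/3}.\qquad∎$$
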